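# ON THE SOLVABILITY AND COMPLEXITY OF COMPLEMENTARITY PROBLEMS WITH THE UNIFORM JORDAN P-PROPERTY IN JB-ALGEBRAS

Claude

*Autonomous unpublished manuscript*

*In this article, we determine how far the existence theorem for uniform P-functions extends beyond Euclidean Jordan algebras. On a unital JB-algebra, every Lipschitz function with the uniform Jordan P-property has a solvable complementarity problem if and only if the algebra is the direct sum of an associative algebra and an algebra of finite rank. On every other unital JB-algebra, the Fischer–Burmeister merit function of some such problem is bounded away from zero. For the same functions on a product of m Lorentz cones in Hilbert spaces, we find a point with residual at most ε using $O(\log^2(1/\varepsilon))$ function evaluations if $m=1$ and $O(\varepsilon^{1-m})$ if $m\ge2$, independently of the dimensions. For infinite-dimensional cones, and once the P-modulus and the Lipschitz constant pass absolute thresholds, both orders are optimal among deterministic methods.*

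**Keywords** Complementarity problem; FB-function; JB-algebra; Lorentz cone; Oracle complexity; Uniform Jordan P-property.

**AMS Subject Classification** 90C33; 17C65; 90C60.

## 1. MOTIVATION AND INTRODUCTION

Let $A$ be a unital JB-algebra, ordered by its cone of squares $\Omega$. Given $F:A\to A$, the complementarity problem $\mathrm{CP}(F)$ is to find $z\in A$ such that

$$z\succeq0,\qquad F(z)\succeq0,\qquad z\circ F(z)=0. \tag{1}$$

This includes the symmetric cone complementarity problems, the Lorentz cone problems in Hilbert space, and problems over cones of continuous functions or positive operators. The Fischer–Burmeister (FB) and natural residual (NR) functions are

$$\phi_{\rm FB}(z,w)=(z^2+w^2)^{1/2}-(z+w),\qquad \phi_{\rm NR}(z,w)=z-(z-w)_+ .$$

We write $\Psi_{\rm FB}(z)=\frac12\|\phi_{\rm FB}(z,F(z))\|^2$ and $R_F(z)=\phi_{\rm NR}(z,F(z))$.

A basic existence theorem for nonmonotone problems concerns functions with the *uniform Jordan P-property*, that is,

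$$\lambda_{\max}\big((z-z')\circ(F(z)-F(z'))\big)\ge\rho\|z-z'\|^2\qquad\forall z,z'\in A \tag{2}$$

for some modulus $\rho>0$. We call them *uniform P-functions*. For continuous $F$, condition (2) guarantees a solution in $\mathbb R^n$ by Moré [14], and in every Euclidean Jordan algebra by Tao and Gowda [16].

Miao and Chen [11] asked what happens beyond Euclidean Jordan algebras. They pointed to JB-algebras, and in particular to those of finite rank, whose infinite-dimensional building blocks are the spin factors. For one spin factor, they extended the comparison of $\phi_{\rm FB}$ and $\phi_{\rm NR}$ due to Tseng [17] and Bi et al. [2], and obtained error bounds and bounded level sets as a basis for solution methods. Linear problems in that setting were studied in [12, 13], and existence theorems for operators of class $(S)_+$ in Hilbert space can be found in [3].

Two questions remain. First, bounded level sets need not be compact in infinite dimensions, and the error bound under a P-property in [11, Proposition 4.2] assumes that a solution exists. When does one exist? Second, how fast can a method find an approximate one?

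Theorem 5.1 answers the first question for Lipschitz uniform P-functions. All their complementarity problems are solvable exactly when

$$A=C\oplus B,\qquad C\ \text{associative},\quad B\ \text{of finite rank}, \tag{3}$$

where either summand may be zero. Thus, apart from an associative summand, the class singled out in [11] is the exact range of the existence theorem. If (3) fails, even approximate solutions may fail to exist. For JBW-algebras, the characterization by exact solvability holds already for affine functions.

Theorem 6.1 answers the second question when $B$ is a sum of $m$ spin factors. Residual $\varepsilon$ is reached with $O(\log^2(1/\varepsilon))$ evaluations of $F$ for $m=1$, and $O(\varepsilon^{1-m})$ for $m\ge2$. The dimensions of the cones and the summand $C$ do not enter. These orders are optimal for deterministic methods if the modulus and Lipschitz constant pass absolute thresholds and, for $m=1$, the cone is infinite-dimensional. For $m\ge2$, this is the order required by Brouwer's fixed point problem in dimension $m$ [4, 9].

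The positive results use the fact that, in finite rank, (2) is a blockwise monotonicity condition up to finitely many coordinates. The negative results use the fact that a nonassociative algebra has directions in which the map $x\mapsto x_+$ transmits a change that (2) does not detect.

## 2. PRELIMINARIES

In this section, we recall the facts that we need; see [1, 8] for details. A JB-algebra is a real Jordan algebra with a complete norm such that $\|x\circ y\|\le\|x\|\|y\|$ and $\|x\|^2=\|x^2\|\le\|x^2+y^2\|$. A JBW-algebra is a JB-algebra which is a dual space. Throughout, $A$ has a unit $e$, and $\lambda_{\max}(x)$, $\lambda_{\min}(x)$ are the extreme spectral values of $x$. Direct sums carry the maximum norm, and $|\cdot|$ denotes the maximum norm on $\mathbb R^n$.

Put $U_xy=2x\circ(x\circ y)-x^2\circ y$. We call $x,y$ *orthogonal*, written $x\perp y$, if $x^2\circ y^2=0$. For orthogonal projections $p,q$, let

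$$A_p=U_pA,\qquad A_{p,q}=\{x\mid p\circ x=q\circ x=x/2\}.$$

A nonzero projection $p$ is an *atom* if $A_p=\mathbb Rp$.

**Lemma 2.1** [1, 8].

(a) *(Shirshov–Cohn) The closed subalgebra generated by $e$ and two elements is isometrically isomorphic to a Jordan algebra of self-adjoint operators, with $x\circ y=(xy+yx)/2$.*

(b) *For each state $\omega$, $|x|_\omega:=\omega(x^2)^{1/2}$ is a seminorm and $|\omega(x\circ y)|\le|x|_\omega|y|_\omega$. Moreover, $\lambda_{\max}(x)=\max_\omega\omega(x)$ and $\|x\|=\max_\omega|x|_\omega$.*

(c) *The elements orthogonal to $x$ form a closed subalgebra, which is weak\* closed in a JBW-algebra. If $x\perp y$, then $\|x+y\|=\max\{\|x\|,\|y\|\}$ and $(x+y)_+=x_++y_+$.*

(d) *If $e=p_1+\dots+p_n$ with orthogonal projections, then $A$ is the direct sum of the spaces $A_{p_i}$ and $A_{p_i,p_j}$, $i<j$. We have $A_p\circ A_{p,q}\subseteq A_{p,q}$ and $A_{p,q}\circ A_{p,q}\subseteq A_p+A_q$. The map $U_p$ is positive and $(U_px)^2\preceq U_p(x^2)$. If $v^2=p$, then $U_v$ is an involutive automorphism of $A_p$.*

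(e) *The bidual $A^{**}$ is a JBW-algebra, and its product is separately weak\* continuous.*

Whenever we write an associative product, we are using (a).

A *spin factor* is a real Hilbert space $\mathcal H$ of dimension at least three, with a unit vector $e$ and the product

$$x\circ y=\langle x,y\rangle e+x_0\bar y+y_0\bar x,\qquad\text{where } x=x_0e+\bar x,\ \ \langle\bar x,e\rangle=0 .$$

Its cone of squares is the Lorentz cone, and the spectral values of $x$ are $x_0\pm\|\bar x\|$. The JB-norm $|x_0|+\|\bar x\|$ lies between the Hilbert norm and $\sqrt2$ times that norm. Since $x_+$ is the metric projection onto the cone, $x\mapsto x_+$ is $\sqrt2$-Lipschitz in the JB-norm.

A JB-algebra has *finite rank* if it is a direct sum of a Euclidean Jordan algebra and finitely many spin factors. A unital JB-algebra has finite rank if and only if it is reflexive [10, Theorem 2.9]. This holds if $e$ is a finite sum of orthogonal atoms. Indeed, for orthogonal atoms $p,q$ and $x\in A_{p,q}$, one has $x^2=\|x\|^2(p+q)$, so all the summands in Lemma 2.1(d) are Hilbert spaces.

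A pair $(z,w)$ is *complementary* if $z,w\succeq0$ and $z\circ w=0$, or equivalently $\phi_{\rm NR}(z,w)=0$. For any $z,w$ and $r=\phi_{\rm NR}(z,w)$, the pair $(z-r,w-r)$ is complementary. An associative unital JB-algebra is a space $C(X)$, and there any two complementary pairs satisfy

$$(z-z')\circ(w-w')\preceq0. \tag{4}$$

For $0\le s\le1$, put $F_s=(1-s)I+sF$. Since squares are positive, (2) implies that $F_s$ has modulus $s\rho$ for $s>0$. If $F$ is also $L$-Lipschitz, the left side of (2) for $F_s$ is at least $(1-s-sL)\|z-z'\|^2$. In that case, all $F_s$ have the common modulus

$$\rho'=\rho/(1+L+\rho). \tag{5}$$

We always take $\rho\le1\le L$.

## 3. GROWTH AND LEVEL SETS OF THE MERIT FUNCTIONS

In this section, we show that two conclusions of [11] hold in every unital JB-algebra. The first lets us pass freely between $\Psi_{\rm FB}$ and $R_F$.

**Proposition 3.1.** *For all $z,w\in A$,*

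$$(2-\sqrt2)\|\phi_{\rm NR}(z,w)\|\le\|\phi_{\rm FB}(z,w)\|\le(2+\sqrt2)\|\phi_{\rm NR}(z,w)\|.$$

*Proof.* Let $r=\phi_{\rm NR}(z,w)$, $\phi=\phi_{\rm FB}(z,w)$ and $a=|z-w|$. Then $z+w=a+2r$ and $z^2+w^2=(a+r)^2+r^2$. As in [2, 11], monotonicity of the square root gives

$$k:=(z^2+w^2)^{1/2}-a-r\succeq0 .$$

We have $\phi=k-r$. Expanding $(k+a+r)^2=(a+r)^2+r^2$ yields $\phi^2=2k^2+2k\circ a$.

Choose a state with $\omega(k)=\|k\|$. Then $\big|k-\|k\|e\big|_\omega=0$, so $\omega(k\circ a)=\|k\|\omega(a)\ge0$. Hence $\|\phi\|^2\ge2\|k\|^2$, that is, $\|\phi+r\|\le\|\phi\|/\sqrt2$. The triangle inequality gives both bounds. □

**Proposition 3.2.** *If $F$ is a uniform P-function which is bounded on bounded sets, then $\Psi_{\rm FB}$ has bounded level sets.*

*Proof.* Let $r=R_F(z)$, so that $(z-r)\circ(F(z)-r)=0$. Taking $z'=r$ in (2) gives $\rho\|z-r\|\le\|r-F(r)\|$. By Proposition 3.1, $r$ is bounded on each level set. □

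## 4. EXISTENCE OF SOLUTIONS

In this section, we prove that (3) is sufficient. We start with a quantitative form of the classical continuity method, which is used again in Section 6.

**Lemma 4.1.** *Let $F$ be an $L$-Lipschitz uniform P-function with modulus $\rho$. Suppose that $\Gamma:A\to A$ satisfies*

$$(\Gamma x-\Gamma x')\circ\big((\Gamma x-x)-(\Gamma x'-x')\big)\preceq0\qquad\forall x,x'\in A, \tag{6}$$

*and put $N(x)=F(\Gamma x)-\Gamma x+x$. There is a constant $K$, depending only on $\rho$ and $L$, such that*

(a) *$\|x-x'\|\le K\|N(x)-N(x')\|$ for all $x,x'$;*

(b) *from any $x$, at most $K$ evaluations of $F$ produce $x'$ with $\|N(x')\|\le\frac12\|N(x)\|$;*

(c) *$N$ has exactly one zero.*

*Proof.* Put $N_s(x)=F_s(\Gamma x)-\Gamma x+x$, $d=\Gamma x-\Gamma x'$ and $y=N_s(x)-N_s(x')$. By (6), $d^2\preceq d\circ(x-x')$, so $\Gamma$ is nonexpansive. By (5) and (6), $\rho'\|d\|^2\le\lambda_{\max}(d\circ y)$. Therefore

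$$\|x-x'\|\le\|y\|+(L+1)\|d\|\le K_0\|y\|,\qquad K_0=1+(L+1)/\rho'.$$

This proves (a) for every $N_s$.

Let $J=\lceil4K_0(L+1)\rceil$. We show by induction on $j$ that, for $s=j/J$ and any target $b$, the residual $\|N_s(x)-b\|$ can be halved with $n_j$ evaluations, where $n_0=0$ and $n_{j+1}=3n_j+1$. This is clear for $N_0=I$.

The map $D=N_{s+1/J}-N_s$ is $1/(4K_0)$-Lipschitz. Let $\varrho=\|N_{s+1/J}(x)-b\|$. Apply the procedure for $N_s$ three times, with target $b-D(x)$. This gives $x'$ with $\|N_s(x')+D(x)-b\|\le\varrho/8$, and hence $\|x'-x\|\le9K_0\varrho/8$. It follows that

$$\|N_{s+1/J}(x')-b\|\le\varrho/8+9\varrho/32\le\varrho/2 .$$

This proves (b). Repeating (b) gives a sequence which is Cauchy by (a), and (c) follows. □

**Proposition 4.1.** *Let $A$ be associative and let $F$ be as in Lemma 4.1. Then $\mathrm{CP}(F)$ has a unique solution $z^*$, and*

$$\|z-z^*\|\le\frac{1+L}{\rho}\|R_F(z)\|\qquad\forall z\in A .$$

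*Proof.* By (4), $\Gamma x=x_+$ satisfies (6). If $N(x)=0$, then $z^*=x_+$ is a solution. The error bound follows by the usual argument [6]. With $d=z-z^*$, $g=F(z)-F(z^*)$ and $r=R_F(z)$, inequality (4) gives $(d-r)\circ(g-r)\preceq0$. Thus $d\circ g\preceq r\circ(d+g)$, and (2) applies. □

Next, let $B=V\oplus\mathcal H_1\oplus\dots\oplus\mathcal H_m$, where $V$ is Euclidean and $\mathcal H_i$ is a spin factor with unit $e_i$. This is a Hilbert space in an equivalent norm. Let $\Pi$ be the orthogonal projection onto the finite-dimensional space $V\oplus\mathbb Re_1\oplus\dots\oplus\mathbb Re_m$. The formula for the product in a spin factor gives

$$\lambda_{\max}(d\circ g)\le\sum_{i=1}^m\langle d_i,g_i\rangle_++\|\Pi d\|\|g\|+\|\Pi g\|\|d\|\qquad\forall d,g\in B. \tag{7}$$

This yields a substitute for the condition $(S)_+$.

**Lemma 4.2.** *Let $F$ be a uniform P-function on $B$. Suppose that $z^k$ and $w^k=F(z^k)$ converge weakly to $z\in\Omega$ and $w\in\Omega$, and that $\langle z_i^k,w_i^k\rangle\to0$ for $i=1,\dots,m$. Then $z^k\to z$ in norm.*

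*Proof.* Apply (2) and (7) with $d=z^k-z^l$ and $g=w^k-w^l$. The last two terms in (7) tend to zero as $k,l\to\infty$, since $\Pi$ has finite rank. Moreover,

$$\lim_{l\to\infty}\lim_{k\to\infty}\langle z_i^k-z_i^l,w_i^k-w_i^l\rangle=-2\langle z_i,w_i\rangle\le0 .$$

Thus $\lim_l\limsup_k\|z^k-z^l\|=0$, and the sequence is Cauchy. □

**Theorem 4.1.** *Let $F$ be a uniform P-function on $A$. Assume that either*

(a) *$A$ has finite rank, and $F$ is continuous and bounded on bounded sets; or*

(b) *$A$ has the form (3), and $F$ is Lipschitz.*

*Then $\mathrm{CP}(F)$ has a solution. Moreover, every sequence with $\Psi_{\rm FB}(z^k)\to0$ has a subsequence converging in norm to a solution.*

*Proof.* (a) Write $A=B$ as above. Suppose that $r^k=R_F(z^k)\to0$. By Proposition 3.2, a subsequence of $(z^k,F(z^k))$ converges weakly. Since $(z^k-r^k,F(z^k)-r^k)$ is complementary, Lemma 4.2 applies. The norm limit is a solution by continuity.

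To prove existence, start with $\Pi B$, repeatedly adjoin the components of the values of $F$, and take the closed span. This gives a separable $F$-invariant subalgebra of the same type, so we may assume that $B$ is separable. Choose increasing finite-dimensional subspaces $B_k\supseteq\Pi B$, compatible with the direct sum, whose union is dense. They are subalgebras. Let $P_k$ be the orthogonal projection onto $B_k$, and fix $M>\|F(0)\|/\rho$.

The map $z\mapsto\phi_{\rm NR}(z,P_kF_s(z))$ on $B_k$ is the identity for $s=0$. By homotopy invariance of the Brouwer degree, it has a zero $z^k$ for some $s=s_k$, with $\|z^k\|\le M$ and

$$s_k=1\quad\text{or}\quad\|z^k\|=M. \tag{8}$$

Pass to a subsequence such that $s_k\to s$ and $(z^k,F_s(z^k))$ converges weakly to $(z,w)$. The elements $P_kF_{s_k}(z^k)\in\Omega$ also converge weakly to $w$, so $z,w\in\Omega$. In addition, $\langle z_i^k,F_{s_k}(z^k)_i\rangle=0$ and $F_{s_k}(z^k)-F_s(z^k)\to0$. Lemma 4.2, applied to $F_s$, shows that $z^k\to z$ in norm. Hence $z$ solves $\mathrm{CP}(F_s)$.

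If $s=0$, then $z=0$. If $s>0$, comparison with $0$ gives $s\rho\|z\|^2\le s\|z\|\|F(0)\|$. In both cases $\|z\|<M$, so (8) forces $s=1$.

(b) Write $F=(F_C,F_B)$. For each $b\in B$, the function $F_C(\cdot,b)$ is a Lipschitz uniform P-function on $C$. Let $a(b)$ be the solution given by Proposition 4.1, and put $G(b)=F_B(a(b),b)$. For $b\ne b'$ and $d=(a(b)-a(b'),b-b')$, inequalities (2) and (4) give

$$\rho\|d\|^2\le\lambda_{\max}\big((b-b')\circ(G(b)-G(b'))\big)\le L\|b-b'\|\|d\|.$$

Thus $a$ and $G$ are Lipschitz, and $G$ is a uniform P-function. By (a), $\mathrm{CP}(G)$ has a solution $b$, and $(a(b),b)$ solves $\mathrm{CP}(F)$.

Finally, if $R_F(a^k,b^k)\to0$, then $a^k-a(b^k)\to0$ by Proposition 4.1. Hence $R_G(b^k)\to0$, and (a) supplies a convergent subsequence. □

**Remark.** The uniform $P^*$-property of [11] implies (2). Thus, for continuous functions bounded on bounded sets, the solvability assumption in [11, Proposition 4.2] can be dropped.

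## 5. CHARACTERIZATION OF THE ALGEBRAS

In this section, we prove that (3) is necessary. We call $(u,v)$ a *spin pair* if

$$u\circ v=0,\qquad u^2=v^2,\qquad\|v\|=1,$$

and we then write $c=|u|=|v|$. Two spin pairs are orthogonal if their elements $c$ are orthogonal. Part (a) below is a Jordan counterpart of Kaplansky's observation that a noncommutative $C^*$-algebra contains a nonzero nilpotent.

**Lemma 5.1.**

(a) *If $A$ is not associative, it contains a spin pair.*

(b) *If $A$ is not of the form (3), it contains an infinite sequence of mutually orthogonal spin pairs.*

*Proof.* Call $v\ne0$ *odd* if $w\circ v=0$ and $w^2\circ v=v$ for some $w\in A$. Then $w$ anticommutes with $v$ and commutes with $|v|$, so $(w\circ|v|,v)$ is a multiple of a spin pair. It therefore suffices to find odd elements. Note that every nonzero element of $A_{p,q}$ is odd, with $w=p-q$.

(a) Suppose that there are no odd elements. Fix $x,y\in A$ and $\lambda<\mu$. Let $a$ and $b$ be continuous functions of $x$ supported in $[\mu,\infty)$ and $(-\infty,\lambda]$, respectively. Let $w$ be a continuous function of $x$ equal to $1$ and $-1$ on these intervals.

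The element $v=ayb+bya\in A$ satisfies $w\circ v=0$ and $w^2\circ v=v$. Hence $v=0$, and $2ayb=v+wv=0$. As $a,b,\lambda,\mu$ are arbitrary, the spectral theorem gives $xy=yx$. Thus $x\circ(x\circ y)=x^2\circ y$ throughout $A$. Polarization gives

$$x\circ(y\circ z)+z\circ(x\circ y)=2y\circ(x\circ z),$$

and permuting the variables shows that the three products are equal. Hence $A$ is associative.

(b) Suppose that there is no infinite orthogonal family of odd elements. We derive (3) in three steps.

*Step 1.* If $v$ is odd and $\varphi$ is a continuous odd function, then $\varphi(v)$ is zero or odd. Using functions with disjoint supports, we see that $v$ has finite spectrum. Hence $\operatorname{sgn}(v)$ is an odd element whose square is a projection.

*Step 2.* Let $v$ be odd, with $v^2$ a projection. We claim that $v^2$ is a finite sum of orthogonal atoms. Take a spin pair $(u,v)$, and put $p=(v^2+u)/2$ and $q=(v^2-u)/2$. These are orthogonal projections, $v\in A_{p,q}$, and $U_v$ maps $A_p$ isomorphically onto $A_q$. For $a\in A_p$, we have $a\perp U_va$, so $avav=0$ and

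$$(2a\circ v)^2=a^2+U_v(a^2).$$

Thus $a\mapsto2a\circ v\in A_{p,q}$ sends nonzero orthogonal elements to orthogonal odd elements. Consequently, $A_p$ has no infinite orthogonal family of nonzero elements. It follows that its elements have finite spectra and that $p$ is a finite sum of orthogonal minimal projections. These are atoms because the spectra are finite. The same holds for $q$.

*Step 3.* Choose a maximal orthogonal family of odd elements whose squares are projections. It is finite, and the sum $s$ of these squares is a sum of orthogonal atoms $p_1,\dots,p_l$. By Step 1, $D=A_{e-s}$ contains no odd element. By the proof of (a), $D$ is associative.

Let $x\in A_{p_i,e-s}$ have norm one. Then $x^2=\lambda p_i+y$ with $y\in D$. From $x=p_ix+xp_i$ and $p_ix^2=x^2p_i=\lambda p_i$, we get $x^3=\lambda x$. Hence $\lambda=1$, $x^2$ is a projection, and $y=U_xp_i$ is an atom.

The atom $y=x^2-p_i$ is a continuous even function of $x$. Distinct projections in $D$ are at distance one, while a unit sphere modulo sign is connected. Therefore $y=q_i$ does not depend on $x$, and

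$$A_{p_i,e-s}\subseteq A_{p_i+q_i}.$$

Put $q_i=0$ if $A_{p_i,e-s}=0$. Distinct atoms of $D$ are orthogonal. Let $q$ be the sum of the distinct $q_i$, and let $r=s+q$.

The last inclusion gives $A_{p_i,e-r}=0$ for each $i$, and associativity of $D$ gives $A_{q,e-r}=0$. Thus $A=A_{e-r}\oplus A_r$. The first summand is associative. The second has finite rank, since $r$ is a finite sum of orthogonal atoms. □

The span of $c,u,v$ need not be a subalgebra, but it is closed under positive parts. Let $y=\beta u+\gamma v$ and $r=(\beta^2+\gamma^2)^{1/2}>0$. Then $|y|=rc$, and the functional calculus of $y$ gives

$$(\alpha c+y)_+=\frac{r+\alpha}{2r}\,(rc+y)\qquad\text{for }|\alpha|\le r. \tag{9}$$

We next extend the coordinates of this span to all of $A$.

**Lemma 5.2.** *For each spin pair, there are linear functionals $\ell_0,\ell_1,\ell_2$ on $A$, of norm at most one, such that*

(a) *their values at $\alpha c+\beta u+\gamma v$ are $\alpha,\beta,\gamma$, and they vanish on all $y\perp c$;*

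(b) *$\omega=\ell_0-\ell_1$ and $\nu=\ell_0-\ell_2$ are states, $|c+u|_\omega=|c+v|_\nu=0$, and $|y|_\omega=|y|_\nu=0$ for $y\perp c$;*

(c) *$|\ell_2(y)|\le|y|_\omega$ and $|\ell_1(y)|\le|y|_\nu$ for all $y\in A$.*

*Proof.* In $A^{**}$, let $p,\tilde u,\tilde v$ be the weak\* limits of $c^{2k},u^{2k+1},v^{2k+1}$. The projection $p$ is nonzero because some state takes the value $1$ at $c$. We have $\tilde u^2=\tilde v^2=p$ and $\tilde u\circ\tilde v=0$, and $U_p$ sends $c,u,v$ to $p,\tilde u,\tilde v$.

The automorphisms $U_{\tilde u}$ and $U_{\tilde v}$ of $W=U_pA^{**}$ send $\tilde v$ to $-\tilde v$ and $\tilde u$ to $-\tilde u$, respectively. They commute, since $U_{\tilde u}U_{\tilde v}U_{\tilde u}=U_{-\tilde v}=U_{\tilde v}$. Averaging gives a state $\kappa$ of $W$ invariant under both. Define

$$\ell_0(y)=\kappa(U_py),\qquad\ell_1(y)=\kappa(\tilde u\circ U_py),\qquad\ell_2(y)=\kappa(\tilde v\circ U_py).$$

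Since $\kappa(\tilde u)=\kappa(\tilde v)=0$ and $U_py=0$ for $y\perp c$, part (a) holds.

Let $x=x_1+x_{1/2}+x_0$ be the Peirce decomposition of $x\in W$ for the projection $(p+\tilde u)/2$. Then $\tilde u\circ x=x_1-x_0$ and $U_{\tilde u}x=x_1-x_{1/2}+x_0$. Hence

$$\sigma(x):=\kappa(x-\tilde u\circ x)=2\kappa(x_0)$$

is a state of $W$, and $\omega=\sigma U_p$ is a state of $A$. Together with (a) and $0\preceq(c+u)^2\preceq2(c+u)$, this proves (b) for $\omega$.

The corresponding decomposition for $\tilde v$ shows that $U_{\tilde v}$ fixes $\tilde v\circ x$. It therefore changes the sign of $\tilde u\circ(\tilde v\circ x)$, so $\kappa$ vanishes on this element. Consequently,

$$|\ell_2(y)|=|\sigma(\tilde v\circ U_py)|\le\sigma\big((U_py)^2\big)^{1/2}\le|y|_\omega .$$

The assertions for $\nu$ follow by symmetry. □

All our examples have the form $F=I-T$, so that $R_F(z)=z-T(z)_+$. For two points $z,z'$, we use the notation

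$$d=z-z',\qquad\Delta=T(z)-T(z'),\qquad\eta=\max\{0,\lambda_{\max}(d\circ(d-\Delta))\}^{1/2}.$$

**Lemma 5.3.** *For every state $\omega$, we have $|d|_\omega\le\eta+|\Delta|_\omega$. If $\|\Delta\|\le K\eta$ for all $z,z'$, then $I-T$ is a uniform P-function with modulus $(K+1)^{-2}$.*

*Proof.* The first assertion follows from $|d|_\omega^2\le\eta^2+|d|_\omega|\Delta|_\omega$. Maximizing over $\omega$ gives $\|d\|\le(K+1)\eta$, which proves the second. □

For orthogonal spin pairs $(u_n,v_n)$, we denote the objects of Lemma 5.2 by $\ell_j^n,\omega_n,\nu_n$. Put $\zeta_n(z)=2\ell_2^n(z)-1$ and $\theta(t)=t/\sqrt{1+t^2}$. By (9),

$$\zeta_n\big([t(c_n+u_n)+v_n]_+\big)=\theta(t). \tag{10}$$

Thus a change of $t$ can be read from the positive part, although the seminorm $|\cdot|_{\omega_n}$ does not see it. This allows us to encode arbitrary fixed point problems.

**Proposition 5.1.** *Suppose that $A$ contains $m$ orthogonal spin pairs. Let $Q=[-\frac12,\frac12]^m$, and let $\pi(z)$ be the coordinatewise projection of $(\zeta_n(z))_{n\le m}$ onto $Q$. For a $2$-Lipschitz map $G:Q\to Q$, define*

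$$T(z)=\sum_{n=1}^m\Big[\theta^{-1}\big(G_n(\pi(z))\big)(c_n+u_n)+v_n\Big].$$

*Then $F=I-T$ is a $17$-Lipschitz uniform P-function with modulus $17^{-2}$, and $\|F(0)\|\le3$. Moreover, $\pi$ maps the solutions of $\mathrm{CP}(F)$ bijectively onto the fixed points of $G$, and*

$$|\pi(z)-G(\pi(z))|\le2\|R_F(z)\|\qquad\forall z\in A. \tag{11}$$

*Proof.* On $[-\frac12,\frac12]$, the function $\theta^{-1}$ is $2$-Lipschitz and bounded by $1$. Hence $\|T(0)\|\le3$ and

$$\|\Delta\|\le8|\pi(z)-\pi(z')|\le16\max_n|\ell_2^n(d)| .$$

This gives the Lipschitz bound. By Lemma 5.2(b), $|\Delta|_{\omega_n}=0$ for every $n$. Lemmas 5.2(c) and 5.3 then give $|\ell_2^n(d)|\le\eta$. Thus $\|\Delta\|\le16\eta$, and Lemma 5.3 gives the modulus.

By (10), $\pi(T(z)_+)=G(\pi(z))$, which proves (11). Since $T(z)$ depends only on $\pi(z)$, the same identity gives the bijection. □

With infinitely many pairs, we can remove all approximate solutions. In the next construction, each term of $T(z)$ switches on the following one if $z$ is nearly a solution, whereas only finitely many terms can be nonzero.

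**Proposition 5.2.** *If $A$ contains infinitely many orthogonal spin pairs, there is a Lipschitz uniform P-function $F$ with $\|R_F(z)\|>1/20$ for all $z\in A$.*

*Proof.* Put $f_n=\ell_0^n-\ell_1^n-\ell_2^n$. Since $f_n=\omega_n-\ell_2^n=\nu_n-\ell_1^n$, Lemma 5.2 gives

$$|f_n(y)|\le2\min\{|y|_{\omega_n},|y|_{\nu_n}\}\le2\|y\|. \tag{12}$$

Define the seminorm $\Lambda(z)=\limsup_n|f_n(z)|$, and set

$$t_1(z)=1,\qquad t_{n+1}(z)=2|f_n(z)|-2\Lambda(z).$$

Let $a(t)=\min\{1,(4t-1)_+\}$ and $b(t)=\min\{1,(4t-3)_+\}$. These functions vary only on $[\frac14,\frac12]$ and $[\frac34,1]$, respectively. Hence

$$|t-t'|\le\tfrac14\quad\Longrightarrow\quad a(t)=a(t')\ \text{ or }\ b(t)=b(t'). \tag{13}$$

Let $F=I-T$, where

$$T(z)=\sum_{n\ge1}\big[a(t_n(z))(c_n+u_n)-b(t_n(z))(c_n+v_n)\big].$$

The sum is finite for each $z$, because $\limsup_nt_n(z)=0$. With $\delta_n=|t_n(z)-t_n(z')|$, we have

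$$\|\Delta\|\le\min\{4,\,16\sup_n\delta_n\},\qquad\delta_1=0,\qquad\delta_{n+1}\le2|f_n(d)|+2\Lambda(d). \tag{14}$$

In particular, $T$ is $128$-Lipschitz.

We claim that $\|\Delta\|\le128\eta$. By (14), we may assume that $\eta\le1/32$. For large $n$ we have $\Delta\perp c_n$, so (12) and Lemma 5.3 give $\Lambda(d)\le2\eta$. Suppose that $\delta_n\le8\eta$. By (13), the $n$th term of $\Delta$ is a multiple of $c_n+u_n$ or of $c_n+v_n$. Thus $|\Delta|_{\omega_n}=0$ or $|\Delta|_{\nu_n}=0$, and in either case $|f_n(d)|\le2\eta$. By (14), $\delta_{n+1}\le8\eta$. The claim follows by induction, so $F$ is a uniform P-function.

Suppose now that $\|z-T(z)_+\|\le1/20$. Since $\Lambda(T(z)_+)=0$, we have $\Lambda(z)\le1/10$. If $t_n(z)\ge1$, the $n$th term of $T(z)$ is $u_n-v_n$. By (9), its positive part is $\frac12(\sqrt2c_n+u_n-v_n)$, so $f_n(T(z)_+)=1/\sqrt2$. Therefore

$$t_{n+1}(z)\ge2\Big(\frac1{\sqrt2}-\frac1{10}\Big)-\frac2{10}>1 .$$

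As $t_1=1$, we obtain $t_n(z)\ge1$ for all $n$. This contradicts $\limsup_nt_n(z)=0$. □

**Proposition 5.3.** *If a JBW-algebra contains infinitely many orthogonal spin pairs, there is a continuous affine uniform P-function $F$ for which $\mathrm{CP}(F)$ has no solution.*

*Proof.* Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and put

$$t_1(z)=1-2\lim_{\mathcal U}\zeta_n(z),\qquad t_{n+1}(z)=2\zeta_n(z),\qquad T(z)=\sum_{n\ge1}\big[t_n(z)(c_n+u_n)+v_n\big].$$

The terms are orthogonal and uniformly bounded, so the sum converges weak\* and $T$ is continuous and affine. As in Proposition 5.1, $|\ell_2^n(d)|\le\eta$ for all $n$. Hence $\|\Delta\|\le8\eta$, and $F=I-T$ is a uniform P-function.

If $z=T(z)_+$, then (10) gives $t_{n+1}=2\theta(t_n)$. This iteration converges to $\sqrt3\operatorname{sgn}t_1$, where $\operatorname{sgn}0=0$. Thus $t_1=1-\sqrt3\operatorname{sgn}t_1$, which is impossible. □

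We can now state our first main result.

**Theorem 5.1.** *Let $A$ be a unital JB-algebra, and let $F$ range over the Lipschitz uniform P-functions on $A$. The following are equivalent.*

(a) *$A$ is the direct sum of an associative JB-algebra and a JB-algebra of finite rank.*

(b) *For every $F$, $\mathrm{CP}(F)$ has a solution, and every sequence with $\Psi_{\rm FB}(z^k)\to0$ has a subsequence converging in norm to a solution.*

(c) *For every $F$, $\mathrm{CP}(F)$ has a solution.*

(d) *For every $F$, $\inf_z\Psi_{\rm FB}(z)=0$.*

*If $A$ is a JBW-algebra, it suffices to require (c) for affine $F$. Moreover, $\mathrm{CP}(F)$ has exactly one solution for every $F$ if and only if $A$ is associative.*

*Proof.* Theorem 4.1 gives (a)⇒(b), and (b)⇒(c)⇒(d) is clear. If (a) fails, then Lemma 5.1(b) and Propositions 5.2 and 3.1 show that (d) fails. Proposition 5.3 gives the assertion on JBW-algebras.

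In the associative case, Proposition 4.1 gives a unique solution. Otherwise, Lemma 5.1(a) and Proposition 5.1, with $m=1$ and $G$ the identity, give a problem with a continuum of solutions. □

That P-properties need not imply uniqueness was already known in Euclidean Jordan algebras; see [7].

## 6. COMPLEXITY OF SOLUTION METHODS

In this section, $A=C\oplus\mathcal H_1\oplus\dots\oplus\mathcal H_m$, where $C$ is associative (possibly zero), $m\ge1$, and the $\mathcal H_i$ are spin factors. Let $\mathcal P(\rho,L)$ be the class of $L$-Lipschitz uniform P-functions with modulus $\rho$ and $\|F(0)\|\le L$. An *$\varepsilon$-solution* is a point with $\|R_F(z)\|\le\varepsilon$. By Proposition 3.1, using the FB function instead would only change constants.

A method knows $A,\rho,L,\varepsilon$ and evaluates $F$ at adaptively chosen points. We count only these evaluations. The letter $K$ and the symbol $O(\cdot)$ denote bounds whose constants depend only on $m,\rho,L$.

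We first reduce (1) to $2m$ scalar equations. For $\xi=(\tau,\alpha)\in\mathbb R^m\times\mathbb R^m$, let $t_i$ be the projection of $\tau_i$ onto $[0,1]$, and put

$$\Gamma_\xi x=\big((x_C)_+,\ t_1x_1+\alpha_1e_1,\ \dots,\ t_mx_m+\alpha_me_m\big).$$

This map satisfies (6), by (4) and $t_i(t_i-1)\le0$. Let $N_\xi$ be the corresponding map in Lemma 4.1, and let $x(\xi)$ be its zero.

For any $\xi$ and $x$, write $z=\Gamma_\xi x$ and $w=z-x$, so that $N_\xi(x)=F(z)-w$. Define

$$\beta_i=\lambda_{\min}(z_i)-(\tau_i-1)_+,\qquad\gamma_i=\lambda_{\min}(w_i)-(-\tau_i)_+,$$

and set $\tilde E(\xi,x)=(\beta,\gamma)$ and $E(\xi)=\tilde E(\xi,x(\xi))$.

**Lemma 6.1.** *Let $F\in\mathcal P(\rho,L)$. Then*

(a) *$\|R_F(\Gamma_\xi x)\|\le|\tilde E(\xi,x)|+2\|N_\xi(x)\|$ for all $\xi,x$;*

(b) *$|\alpha-\alpha'|\le K|E(\tau,\alpha)-E(\tau,\alpha')|$ for all $\tau,\alpha,\alpha'$;*

(c) *there is $M=M(m,\rho,L)$ such that $x(\cdot)$ and $E$ are $K$-Lipschitz and bounded by $K$ on $D=[-M,M]^{2m}$, $|E|>1$ on $\partial D$, and $\deg(E,D,0)\ne0$.*

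*Proof.* Obtain $\hat z,\hat w$ from $z,w$ by subtracting $\beta_ie_i$ and $\gamma_ie_i$ in the spin factors. Explicitly,

$$\hat z_i=t_i(\|\bar x_i\|e_i+\bar x_i)+(\tau_i-1)_+e_i,\qquad\hat w_i=(1-t_i)(\|\bar x_i\|e_i-\bar x_i)+(-\tau_i)_+e_i .$$

Thus $(\hat z,\hat w)$ is complementary.

(a) The elements $z_i,w_i,\hat z_i,\hat w_i$ share a Jordan frame, in which $\phi_{\rm NR}$ is the coordinatewise minimum. Hence $\|\phi_{\rm NR}(z,w)\|\le|\tilde E(\xi,x)|$. Replacing $w$ by $F(z)$ changes this residual by at most $\sqrt2\|N_\xi(x)\|$.

(b) Take $x=x(\tau,\alpha)$ and $x'=x(\tau,\alpha')$, so that $w=F(z)$ and $w'=F(z')$. Since $\tau$ is the same for both points,

$$(\hat z_i-\hat z_i')\circ(\hat w_i-\hat w_i')=t_i(1-t_i)\big[(\|\bar x_i\|-\|\bar x_i'\|)^2-\|\bar x_i-\bar x_i'\|^2\big]e_i\preceq0 .$$

The same inequality holds in $C$ by (4). With $\vartheta=|E(\tau,\alpha)-E(\tau,\alpha')|$, condition (2) therefore gives

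$$\rho\|z-z'\|^2\le(1+L)\vartheta\|z-z'\|+\vartheta^2 .$$

Thus $\|z-z'\|+\|w-w'\|\le K\vartheta$. Part (b) follows from $\alpha_ie_i=(1-t_i)z_i+t_iw_i$.

(c) Take $x=x(\xi)$ and $\vartheta=|E(\xi)|$. From $\hat z\circ\hat w=0$ and (2) with $z'=0$, we get

$$\rho\|z\|^2\le L\|z\|+\vartheta(\|z\|+\|w\|)+\vartheta^2,\qquad\|w\|\le L(1+\|z\|).$$

Hence $\|z\|+\|w\|\le K(1+\vartheta)$. The formulas for $\alpha,\beta,\gamma$ now give $|\xi|\le K(1+|E(\xi)|)$. By (5), this holds uniformly for the maps $E_s$ associated with $F_s$. Choose $M$ such that $|E_s(\xi)|>1$ whenever $|\xi|\ge M$ and $0\le s\le1$.

Lemma 4.1(a) gives $\|x(\xi)\|\le K\|N_\xi(0)\|$, and we have

$$\|N_\xi(x)-N_{\xi'}(x)\|\le(L+1)(\|x\|+1)|\xi-\xi'|. \tag{15}$$

The bounds on $D$ follow from Lemma 4.1(a). The same argument shows that $E_s(\xi)$ is continuous in $(s,\xi)$.

For $s=0$, we have $x(\xi)=0$, so the $i$th pair of components of $E_0$ is

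$$\big(\alpha_i-(\tau_i-1)_+,\ \alpha_i-(-\tau_i)_+\big).$$

This pair equals $(0,1)$ only at $(\tau_i,\alpha_i)=(2,1)$, where its Jacobian is nonsingular. Since $|E_s|>1$ on $\partial D$, we conclude that $\deg(E,D,0)=\pm1$. □

We now apply bisection guided by the degree, as is done for Brouwer fixed points in [4]. Part (b) of the lemma removes the $m$ variables $\alpha$ from the exponent.

**Proposition 6.1.** *For $0<\varepsilon\le1$, a deterministic method finds an $\varepsilon$-solution for every $F\in\mathcal P(\rho,L)$ with $O(\log^2(2/\varepsilon))$ evaluations if $m=1$, and $O(\varepsilon^{1-m})$ evaluations if $m\ge2$.*

*Proof.* The closed dyadic subcubes of $D$ of level $k$ have side $h_k=2^{1-k}M$. To *examine* such a cube $Q$, with center $\xi_Q$, means to compute $x_Q$ with $\|N_{\xi_Q}(x_Q)\|\le h_k$. We start from the point computed for its parent, or from $0$ if $Q=D$. By (15) and Lemma 4.1, this takes $O(1)$ evaluations.

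Put $E_Q=\tilde E(\xi_Q,x_Q)$. Lemmas 4.1(a) and 6.1(c) give a constant $K_1$ such that

$$|E(\xi)-E_Q|\le K_1h_k\qquad\forall\xi\in Q. \tag{16}$$

Call $Q$ *live* if $|E_Q|\le K_1h_k$. An examined cube containing a zero of $E$ is live, and $|E|\le2K_1h_k$ on every live cube. By Lemma 6.1(b), only $O(1)$ live cubes of a given level have the same projection onto the $\tau$-space. By Lemma 6.1(c), only $O(1)$ live cubes in all meet $\partial D$.

Let $n$ be the least positive integer with $(K_1+2)h_n\le\varepsilon$. The method stops when it finds a live cube $Q$ of level $n$. By Lemma 6.1(a), $\Gamma_{\xi_Q}x_Q$ is then an $\varepsilon$-solution.

For a dyadic cube $S\subseteq[-M,M]^m$ of level $j\le n$, put $\hat S=S\times[-M,M]^m$. To *survey* $S$, start from $D$ and repeatedly examine the children of every live cube that meets $\partial\hat S$. The number of $\tau$-cubes of level $k$ meeting $\partial S$ is $O(1)$ for $k\le j$, and $O(2^{(k-j)(m-1)})$ for $k\ge j$. Hence a survey costs

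$$O\Big(j+\sum_{k=j}^n2^{(k-j)(m-1)}\Big) \tag{17}$$

evaluations.

If the method does not stop during the survey, then $\partial\hat S$ is covered by examined cubes which are not live. On each of them, (16) confines $E$ to a known ball that misses $0$. Any two continuous maps on $\partial\hat S$ obeying these constraints are joined by a linear homotopy without zeros. Thus the recorded data determine $\deg(E,\hat S,0)$.

Begin with $S=[-M,M]^m$, whose degree is nonzero. Survey its $2^m$ children, retain one with nonzero degree, and repeat. Such a child exists by additivity of the degree.

The method must stop by level $n$. Otherwise, a retained $S$ of level $n$ would have a zero of $E$ in some cube $S\times S'$ of level $n$. This cube and all its ancestors meet $\partial\hat S$ and contain the zero, so the survey of $S$ would have found it live.

Summing (17) over $j\le n$ gives $O(n^2)$ for $m=1$, and $O(2^{n(m-1)})$ for $m\ge2$. □

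For one cone, both logarithms are necessary. Our proof combines the resisting oracle of Nemirovsky and Yudin [15] with the idea of nested searches used for Tarski fixed points in [5].

**Proposition 6.2.** *There are absolute constants $\rho_1,L_1$ with the following property. On an infinite-dimensional spin factor, if $n\ge1$ and $\varepsilon<64^{-n}/4$, every deterministic method that finds an $\varepsilon$-solution for all $F\in\mathcal P(\rho_1,L_1)$ needs at least $n^2/2$ evaluations in the worst case.*

*Proof.* Write $\mathcal H=\mathbb Re\oplus\mathbb Ru\oplus\mathbb Rv\oplus Y$ as an orthogonal sum of Hilbert spaces, with $u,v$ unit vectors. Let $Pz=(s,y)$ consist of the $v$-coordinate and the $Y$-component of $z$, with the Hilbert norm. The state $\omega(z)=\langle z,e-u\rangle$ satisfies

$$|z|_\omega^2=\omega(z)^2+\|Pz\|^2. \tag{18}$$

*Step 1: the instances.* Put $\delta=2^{-n-1}$. For $0\le i\le2^n$, let $s_i=\frac14+i\delta$ and $\psi_i(s)=(\delta-|s-s_i|)_+$. An instance is given by an index $0\le j<2^n$ and orthonormal vectors $b_{i,k}\in Y$, where $1\le k\le n$. Let $\sigma_i=1$ for $i\le j$, and $\sigma_i=-1$ for $i>j$. Define the following functions of $(s,y)$:

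$$g_{i,0}=\psi_i(s),\qquad g_{i,k}=\min\{2^{-k}\psi_i(s),\langle y,b_{i,k}\rangle_+\},\qquad S=\frac14\sum_i\sum_{k=1}^ng_{i,k-1}b_{i,k}.$$

Let $G$ be the projection of $s+\sum_i\sigma_ig_{i,n}$ onto $[\frac14,\frac34]$. Set $F=I-T$, where

$$T(z)=\sqrt{1+\|S\|^2}\;\theta^{-1}(2G-1)\,(e+u)+v+S .$$

At most two $\psi_i$ are nonzero at any point, and for two arguments we have

$$\sum_{i,k}|g_{i,k}-g_{i,k}'|^2\le\tfrac83|s-s'|^2+\|y-y'\|^2 .$$

Hence $S$ is $\frac12$-Lipschitz, $\|S\|\le1$, and $G$ is $5$-Lipschitz. Thus $T$ is a bounded Lipschitz function of $Pz$, with absolute constants.

By (18), $|\Delta|_\omega=\|S-S'\|\le\frac12\|Pd\|$. Lemma 5.3 and (18) give $\|Pd\|\le2\eta$. A second application of Lemma 5.3 shows that $F\in\mathcal P(\rho_1,L_1)$ for absolute constants $\rho_1,L_1$.

*Step 2: an $\varepsilon$-solution determines $j$.* By the formula for positive parts in a spin factor, $P(T(z)_+)=(G,GS)$. An $\varepsilon$-solution therefore satisfies

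$$|s-G|\le\varepsilon,\qquad\|y-GS\|\le\varepsilon .$$

The first inequality gives an index $i$ with $\psi_i(s)\ge\delta/2$. The second gives $\langle y,b_{i,k}\rangle\ge g_{i,k-1}/16-\varepsilon$. Since $\varepsilon<32^{-n}\delta/2$, induction yields $g_{i,k}\ge32^{-k}\delta/2$ for $k\le n$. In particular, $g_{i,n}>\varepsilon$.

If $s\le s_j$, all indices with $\psi_i(s)>0$ have $\sigma_i=1$, so $G>s+\varepsilon$. Similarly, $s\ge s_{j+1}$ would give $G<s-\varepsilon$. Hence $s_j<s<s_{j+1}$.

*Step 3: the adversary.* Say that a query *touches* $i$ if $\psi_i(s)>0$. At the $k$th query touching $i$, where $k\le n$, choose $b_{i,k}$ perpendicular to the vectors already chosen and to the $Y$-components of all queries so far, including the present one. For this query, $g_{i,l}=0$ for all $l\ge k$. Its answer therefore involves neither $\sigma_i$ nor any vector chosen later.

At the $(n+1)$st query touching $i$, fix $\sigma_i$ so that at least half of the remaining values of $j$ stay possible. Each query touches at most two indices. After fewer than $n^2/2$ queries, fewer than $n$ signs have thus been fixed, and at least two values of $j$ remain.

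Complete the orthonormal family with vectors perpendicular to all queries. We obtain two instances with identical answers and, by Step 2, no common $\varepsilon$-solution. □

**Theorem 6.1.** *Let $A=C\oplus\mathcal H_1\oplus\dots\oplus\mathcal H_m$ as above. Let $q(\varepsilon)$ be the least number of evaluations with which a deterministic method finds an $\varepsilon$-solution for every $F\in\mathcal P(\rho,L)$. Put*

$$\chi_1(\varepsilon)=\log^2(2/\varepsilon),\qquad\chi_m(\varepsilon)=\varepsilon^{1-m}\quad(m\ge2).$$

(a) *For $0<\varepsilon\le1$, we have $q(\varepsilon)\le K\chi_m(\varepsilon)$, where $K$ depends only on $m,\rho,L$.*

(b) *There are absolute constants $\rho_0,L_0>0$ with the following property. Suppose that $\rho\le\rho_0$ and $L\ge L_0$, and that $\mathcal H_1$ is infinite-dimensional if $m=1$. Then $q(\varepsilon)\ge k_m\chi_m(\varepsilon)$ for all sufficiently small $\varepsilon$, where $k_m>0$ depends only on $m$.*

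*Proof.* Part (a) is Proposition 6.1. For (b), take $\rho_0=\min\{\rho_1,17^{-2}\}$ and $L_0=\max\{L_1,17\}$. If $m=1$, extend the functions of Proposition 6.2 by the identity on $C$.

For $m\ge2$, we use the theorem of Chen and Deng [4]: a deterministic method that finds a point with $|G(s)-s|\le\varepsilon$ for every $2$-Lipschitz self-map $G$ of the unit $m$-cube needs at least a constant times $\varepsilon^{1-m}$ evaluations as $\varepsilon\to0$. (Any larger fixed Lipschitz constant reduces to $2$ by taking a convex combination of $G$ and the identity.)

Each $\mathcal H_i$ contains a spin pair, so Proposition 5.1 applies. An evaluation of the resulting $F$ requires one evaluation of $G$. By (11), an $\varepsilon$-solution yields a point with $|G(s)-s|\le2\varepsilon$. The lower bound follows. □

## 7. CONCLUDING REMARKS

In this article, we have shown that the comparison of the FB and NR functions holds in every unital JB-algebra, as does level-boundedness for Lipschitz uniform P-functions. Solvability of all the corresponding problems holds exactly for sums of an associative algebra and an algebra of finite rank, and unique solvability holds exactly for associative algebras. For products of Lorentz cones, we have found the optimal dependence of deterministic methods on the accuracy, under the conditions of Theorem 6.1(b).

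Our bound counts only function evaluations, and its constant grows rapidly with $L/\rho$. We have not determined the optimal exponent when simple factors of rank at least three are present, nor which algebras outside the JBW class admit solutions for all affine uniform P-functions.
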